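\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{{\intercal}}
\newcommand{\mc}{\mathcal{C}}
\newcommand{\vb}{{\bm b}}
\newcommand{\vc}{{\bm c}}
\newcommand{\vd}{{\bm d}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vgh}{{\hat{\bm g}}}
\newcommand{\vp}{{\bm p}}
\newcommand{\vq}{{\bm q}}
\newcommand{\vs}{{\bm s}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\zero}{{\bm 0}}
\newcommand{\one}{{\bm 1}}
\DeclareMathOperator{\rank}{rank}

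\begin{document}

\title{Escaping Degeneracy Without a Guide:\\ A Polynomial Anti-Stalling Rule for All Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a degenerate vertex, the Simplex method can exchange bases exponentially many times without moving. This is known as \emph{stalling}. Pivot rules that prevent it have long been known for network problems. The rules recently found for general linear programs must be handed an improving feasible direction, and computing one is as hard as linear programming itself.

In this paper, we give a deterministic pivot rule that needs no such help. Started at any feasible basis of any linear program, it finds an improving edge or an optimal basis after a number of degenerate Simplex pivots that is polynomial in the input size. It reads only the reduced costs and the entries of the ratio test, and it adds a linear number of arithmetic operations to each pivot. As consequences, shadow edges can be reached without being known in advance, and the rule solves every 0/1 linear program with polynomially bounded constraint coefficients in a polynomial total number of Simplex pivots.
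\end{abstract}

\section{Introduction}\label{sec:intro}

A linear program (LP) asks for the best point of a polyhedron with respect to a linear objective. The ellipsoid method~\cite{Kha79} and interior point methods~\cite{Kar84} find this point in polynomial time, and strongly polynomial algorithms have recently been announced (see~\cite{LTF26} and the work of OpenAI on which it builds). The Simplex method~\cite{Dan51}, on which solvers continue to rely, has no comparable guarantee.

The Simplex method represents a vertex by a \emph{basis} of tight inequalities. In a \emph{pivot}, it releases one of them to obtain an improving direction, and replaces it by an inequality that blocks this direction first. If the blocking inequality was already tight, then the vertex stays the same and the pivot is \emph{degenerate}. There are thus two obstacles to a polynomial bound. The path of vertices may be long, a question tied to the polynomial Hirsch conjecture. The method may also \emph{stall}, spending exponentially many pivots at one vertex. This paper is about the second obstacle.

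The classical remedies for degeneracy aim at finiteness. Perturbation~\cite{Cha52,Wol63} and Bland's rule~\cite{Bla77a} prevent cycling, but come with no polynomial bound. The EXPAND procedure~\cite{GMSW89}, which is popular in practice, can even cycle~\cite{HM04}. For network problems, Cunningham~\cite{Cun79} showed that exponential stalling occurs and that suitable rules avoid it; see also~\cite{GHK90,AOSS02}. For general LPs, the randomized rules of~\cite{Kal92,MSW96} give subexponential bounds. Megiddo~\cite{Meg86} explained why the general case is difficult: leaving a degenerate vertex is as hard as solving an arbitrary LP. A polynomial anti-stalling rule must therefore be a polynomial algorithm for linear programming in its own right. The algorithm of Kelner and Spielman~\cite{KS06} comes close in spirit. However, it restarts the shadow method with new random data and rescalings, and so it is not one sequence of improving pivots.

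Recent work gets around this difficulty by giving the pivot rule a \emph{guide}. Kukharenko and Sanit\`a~\cite{KS26} showed that, given any improving feasible direction, linearly many degenerate pivots suffice to leave a vertex. Black, Kafer and Sanit\`a~\cite{BKS26} showed that, given a shadow edge and a compatible basis, one can leave along that very edge. They used this to bound the degenerate pivots in a variant of a rule for 0/1-LPs from~\cite{BDLKS25}. Sanit\`a~\cite{San26} then used an optimal vertex as a guide to obtain short pivot sequences from every basis of a 0/1-LP. In all of these results, the guide is the solution of an LP and is computed by some other algorithm. The authors of~\cite{KS26} name this as the drawback of the approach, and those of~\cite{BKS26} ask for simpler rules. The underlying question is whether the pivots themselves can find the way out.

\medskip
\noindent\emph{Our results.}
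We show that they can. Consider an LP with $m$ inequalities and integer data, and let $\Delta$ bound the subdeterminants of the constraint matrix with the objective appended. We define the \emph{Drift pivot rule} and prove that it performs $O(m^4\log(2m\Delta))$ pivots at any vertex, all of them along improving directions (Theorem~\ref{thm:main} in Section~\ref{sec:main}). The rule stores a vector of weights and a perturbation, and updates them with $O(m)$ arithmetic operations per pivot. It never reads the constraint matrix, never rejects a direction that it has selected, and never returns to a saved basis. To the best of our knowledge, it is the first rule with a polynomial bound on stalling for all LPs that does not rely on another LP algorithm. In line with Megiddo's observation, it turns a single run of the Simplex method on a cone into a deterministic polynomial algorithm for linear programming (Corollary~\ref{cor:lp}).

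In Section~\ref{sec:01} we remove the guide from the applications considered in~\cite{KS26,BKS26}. If the positive slacks at the vertices of a polytope lie within a polynomial ratio of each other, then the \emph{total} number of pivots of the Drift rule is polynomial, from any basis (Theorem~\ref{thm:total}). This covers all 0/1-LPs with polynomially bounded constraint coefficients. Moreover, if degenerate pivots may be improving for the parametric objectives of the shadow method, then a shadow edge can be reached from any basis of its vertex without knowing it beforehand (Theorem~\ref{thm:shadow}). With this relaxation, we obtain a polynomial pivot bound for every 0/1-LP (Corollary~\ref{cor:01}).

Several ingredients of the rule are familiar. Its ratio test is carried out on a virtual perturbation, as in~\cite{Cha52,Wol63} and in the guide update of~\cite{KS26}. Loosening the perturbation after each pivot is the idea behind EXPAND~\cite{GMSW89}. Weighted pricing appears in~\cite{Har73}, and a preference for indices that have waited long appears in~\cite{Cun79}. The analysis draws on logarithmic potentials~\cite{Kar84}, on rescaling by approximate dual certificates~\cite{Chu15,DVZ20}, and on the growth of basis determinants~\cite{Knu85}. Our contribution is a combination in which every improving pivot makes a fixed amount of progress.

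\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and setting}
We work with LPs
\begin{equation}\label{lp}
\max\{\vc^\T\vx : \vx\in P\},\qquad P=\{\vx\in\R^n : A\vx=\vb,\ D\vx\le\vd\},
\end{equation}
with integer data. The matrix $A$, which may be empty, has full row rank, and $D$ has $m$ rows. We assume that $P$ has a vertex and that $r:=n-\rank(A)\ge1$; note that $r\le m$. We do not assume that $P$ is bounded or that $\vc$ is generic. Standard equality form is the case $D=-I$, $\vd=\zero$.

We write $\vz(l)$ for an entry of a vector, $D_l$ for a row of $D$, and $D_S$ for the submatrix with rows in $S$. Semicolons denote stacked matrices. Inequalities and absolute values of vectors are taken entrywise, and $\log$ is the natural logarithm. Let $\Delta$ be the largest absolute value of a subdeterminant of $(A;D;\vc^\T)$, and put
\[
L:=\log(2m\Delta).
\]
By Hadamard's inequality, $L$ is polynomial in the input size. It does not depend on $\vb$ or $\vd$.

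\paragraph{Bases, cones, pivots}
Let $\vx'$ be a vertex of $P$, and let $T$ index the inequalities that are tight at $\vx'$. The \emph{feasible cone} is $\mc(\vx')=\{\vz: A\vz=\zero,\ D_T\vz\le\zero\}$, and the generators of its extreme rays are the \emph{edge-directions} at $\vx'$. As in~\cite{BKS26}, a \emph{basis} at $\vx'$ is a set $B\subseteq T$ of size $r$ such that $(A;D_B)$ is nonsingular. (In standard equality form, $B$ is the set of nonbasic variables.) For $j\in B$, the \emph{pivot-direction} $\vz^{B,j}$ is the solution of
\[
A\vz=\zero,\qquad D_{B\setminus\{j\}}\vz=\zero,\qquad D_j\vz=-1,
\]
and $\vc^\T\vz^{B,j}$ is the \emph{reduced cost} of $j$. The basis is \emph{optimal} if no reduced cost is positive.

A \emph{Simplex pivot} begins by choosing $j\in B$ with positive reduced cost. If $D_i\vz^{B,j}>0$ for some $i\in T$, then the pivot is degenerate. All such $i$ tie in the ratio test, and any of them yields a new basis $(B\setminus\{j\})\cup\{i\}$ at $\vx'$. If there is no such $i$, then $\vz^{B,j}$ is an edge-direction. The method then moves to a better vertex or detects that the LP is unbounded.

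\paragraph{Positions}
It will be useful to treat the two choices in a degenerate pivot alike. The symmetry between them is familiar from oriented matroid programming~\cite{Bla77b}.

\begin{defn}\label{def:position}
Fix a vertex $\vx'$. A \emph{position} $U$ is of one of the following two types, and it has a vector $\vp_U\in\R^T$, a \emph{frame} $F_U\subseteq T$ and a determinant $\delta_U$.
\begin{enumerate}[1)]
\item A \emph{row position} is a basis $U=B$ at $\vx'$. We set $\vp_U(l)=-\vc^\T\vz^{B,l}$ for $l\in B$ and $\vp_U(l)=0$ otherwise, and
\[
F_U=B,\qquad \delta_U=|\det(A;D_B)|.
\]
\item A \emph{column position} is a pair $U=(B,j)$, where $B$ is a basis at $\vx'$ and $j\in B$ has positive reduced cost. We set
\[
\vp_U=-\frac{D_T\vz^{B,j}}{\vc^\T\vz^{B,j}},\qquad F_U=(T\setminus B)\cup\{j\},\qquad \delta_U=|\det(A;D_{B\setminus\{j\}};\vc^\T)|.
\]
\end{enumerate}
At $U$ one may \emph{select} any index $l$ with $\vp_U(l)<0$. This leads from $B$ to $(B,l)$, and from $(B,j)$ to $(B\setminus\{j\})\cup\{l\}$. The position is \emph{terminal} if $\vp_U\ge\zero$.
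\end{defn}

Up to sign and scaling, these vectors are the cost row and the pivot column of the tableau. A degenerate Simplex pivot consists of two selections. A terminal row position is an optimal basis, and a terminal column position is an improving edge-direction that is available at the current basis.

\section{Degenerate pivots can find their own way out}\label{sec:main}

This section is devoted to the following theorem. The Drift pivot rule is given in Definitions~\ref{def:run} and~\ref{def:rule}.

\begin{thm}\label{thm:main}
Apply the Simplex method with the Drift pivot rule to an LP of the form~\eqref{lp}, starting from any basis. Then every pivot is a Simplex pivot, and:
\begin{enumerate}[(i)]
\item at each non-optimal vertex, an edge-direction is selected after $O(r^3mL)$ degenerate pivots;
\item at an optimal vertex, an optimal basis is reached after $O(m^4L)$ degenerate pivots.
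\end{enumerate}
The rule reads only the vectors and frames of the positions that it visits. It stores $O(m)$ numbers of polynomial encoding length, and performs $O(m)$ arithmetic operations, comparisons and roundings per pivot.
\end{thm}

We first describe the rule and its invariants, and then measure its progress.

\paragraph{Part I: The rule and its invariants}
The next lemma collects all that the analysis needs to know about the LP. Parts (a)--(c) do not distinguish between the two types of position.

\begin{lem}\label{lem:positions}
The positions at a vertex $\vx'$ have the following properties.
\begin{enumerate}[(a)]
\item The vector $\vp_U$ vanishes outside $F_U$, and its nonzero entries have absolute value in $[1/\Delta,\Delta]$. Also, $1\le\delta_U\le\Delta$.
\item If selecting $l$ leads from $U$ to $V$, then $F_V=(T\setminus F_U)\cup\{l\}$ and $\delta_V=|\vp_U(l)|\,\delta_U$.
\item Any two positions $U,V$ of different types satisfy $\vp_U^\T\vp_V=-1$.
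\item If $\vx'$ is not optimal, there is a terminal column position. If $\vx'$ is optimal, there is a terminal row position.
\end{enumerate}
\end{lem}

\begin{proof}
Replacing the row $D_j$ of $(A;D_B)$ by a row $\bm a^\T$ multiplies the determinant by $-\bm a^\T\vz^{B,j}$. Hence
\[
|\vp_B(j)|=\frac{|\det(A;D_{B\setminus\{j\}};\vc^\T)|}{\delta_B}\quad(j\in B),
\qquad
|\vp_{(B,j)}(l)|=\frac{|\det(A;D_{B\setminus\{j\}};D_l)|}{\delta_{(B,j)}}\quad(l\in T).
\]
All determinants here are integers of absolute value at most $\Delta$. Together with Definition~\ref{def:position}, this gives (a) and (b).

Every $\vz\in\ker A$ equals $\sum_{l\in B}(-D_l\vz)\,\vz^{B,l}$. Therefore
\begin{equation}\label{eq:cost}
\vc^\T\vz=\vp_B^\T D_T\vz\qquad\text{for all }\vz\in\ker A\text{ and all bases }B\text{ at }\vx',
\end{equation}
which gives (c).

If $\vx'$ is not optimal, it has an edge-direction $\vz$ with $\vc^\T\vz>0$. Choose $r-1$ rows of $D_T$ that vanish on $\vz$ and are linearly independent together with the rows of $A$, and add an index $j\in T$ with $D_j\vz<0$. This yields a basis $B$ such that $(B,j)$ is terminal. If $\vx'$ is optimal, then by duality $\vc^\T$ is a nonnegative combination of rows of $D_T$ modulo the row space of $A$. By Carath\'eodory's theorem, these rows can be chosen linearly independent modulo that space. Any basis at $\vx'$ that contains them is optimal.
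\end{proof}

The rule is built from \emph{runs}. A run may start at a position of either type. Each of its iterations makes two selections, and so accounts for one pivot.

\begin{defn}\label{def:run}
Consider a position whose frame has size $k$, and put
\[
\alpha=\frac1{100k},\qquad \beta=\frac{\alpha}{k}.
\]
A \emph{run} from this position maintains $\vs,\vg\in\R^T$, initially $\vs=\one$ and $\vg=\zero$. At all times we write
\[
\vy(l)=1/\vs(l),\qquad \vw=(1+\alpha)\vy+\vg .
\]
An iteration that starts at a position with vector $\vp$ and frame $F$ has four steps.
\begin{enumerate}[1.]
\item \emph{Pricing.} Select $j\in F$ maximizing $-\vp(j)\vw(j)$, and let $M$ be the maximum. Let $\vq$ be the vector of the position reached.
\item \emph{Ratio test.} Among the indices with $\vq(i)<0$, select $i$ minimizing $(\vy(i)+\vg(i))/|\vq(i)|$, and let $\theta$ be the minimum. Replace $\vg$ by $\vg+\theta\vq$.
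\item \emph{Reweighting.} Let $X=\vp^\T\vy$. If $X<kM$, do nothing. Otherwise put
\[
\eta=\frac{\alpha\beta}{2M},\qquad \mu=1+\frac{\beta X}{M}.
\]
Replace each $\vs(l)$ by $\max\{1,\vs(l)+\eta\vp(l)\}$, rounded down to a multiple of $\beta^3$, and replace $\vg$ by $\vg/\mu$.
\item \emph{Drift.} Replace each $\vg(l)$ by $(1-\beta)\vg(l)$, rounded toward zero to a multiple of $\beta^3\vy(l)$.
\end{enumerate}
Ties are broken arbitrarily, and the run stops as soon as it reaches a terminal position.
\end{defn}

For a run from a row position, $\vy+\vg$ can be viewed as the slack vector of a point in a copy of $\mc(\vx')$ whose inequalities have been relaxed by $\vy$. Step~2 moves this point along the pivot-direction until it meets an inequality. Step~4 pulls it back toward the origin, so that the next move has room. Step~3 corrects the relaxation when the reduced costs show that it is badly scaled. The roundings serve only to keep the numbers short.

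We will see that runs from row positions are short at non-optimal vertices, and that runs from column positions are short at optimal vertices. The rule does not know which case it is in, so it alternates between them.

\begin{defn}\label{def:rule}
The \emph{Drift pivot rule} keeps a budget $N$, which is initially $1$ and is never reset. Starting from the current basis, it repeats the following.
\begin{enumerate}[(A)]
\item Perform a run of at most $N$ iterations from the current row position.
\item Double $N$, make any selection, and perform a run of at most $N$ iterations from the resulting column position.
\item Make any selection, thereby returning to a row position.
\end{enumerate}
The loop is interrupted whenever a terminal position is reached. If this is an optimal basis, the method stops. Otherwise it follows the selected edge-direction, and either reports unboundedness or performs the non-degenerate pivot, breaking ties arbitrarily. It then resumes with (A) at the new basis.
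\end{defn}

We now fix a run. By Lemma~\ref{lem:positions}, the vector $\vq$ vanishes on $F\setminus\{j\}$ and satisfies $\vp(j)\vq(j)=-1$. Thus $\vq(j)>0$ and $i\notin F$, and the next iteration has the frame
\[
F'=(F\setminus\{j\})\cup\{i\},
\]
again of size $k$.

For the analysis we track an unrounded copy $\vgh$ of $\vg$ and a scalar $G$, both initially zero. Step~2 adds $\theta\vq$ to $\vgh$ and $\theta$ to $G$. Steps~3 and~4 multiply both by the same factors as $\vg$, without rounding. So $\vgh$ is a combination of the vectors $\vq$ seen so far, with coefficients summing to $G$. By Lemma~\ref{lem:positions}(c), at the start of every iteration we have
\begin{equation}\label{eq:G}
\vp^\T\vgh=-G.
\end{equation}
In the picture above, $G$ is the objective value of the moving point. For each iteration we also write
\[
X^+=\sum_{\vp(l)>0}\vp(l)\vy(l),\qquad X^-=\sum_{\vp(l)<0}|\vp(l)|\vy(l),\qquad \xi=\max\Big\{1,\frac{X}{kM}\Big\},
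\]
so that $X=X^+-X^-$. We say that the iteration \emph{reweights} if $X\ge kM$.

\begin{lem}\label{lem:invariants}
At the start of every iteration, $\vs\ge\one$ and
\begin{equation}\label{eq:inv}
\vg\ge-(1-\beta)\vy,\qquad \vg(l)\le0\ \text{ for }l\in F,\qquad |\vg-\vgh|\le\beta\vy .
\end{equation}
After each of Steps 2 and 3, we have $-\vy(l)\le\vg(l)\le0$ for $l\in F'$. Moreover, $M>0$, $\theta>0$ and $X^-\le M/\beta$. If the iteration reweights, then
\begin{equation}\label{eq:eta}
\eta X^-\le\frac\alpha2,\qquad \eta X=\frac{\alpha^2\xi}2,\qquad \mu=1+\alpha\xi .
\end{equation}
\end{lem}

\begin{proof}
Since $1$ is a multiple of $\beta^3$, we always have $\vs\ge\one$. Condition~\eqref{eq:inv} holds initially. Assume that it holds at the start of an iteration.

Then $\vw\ge\alpha\vy$. As $\vp$ has a negative entry, it follows that $M>0$, so the selection in Step~1 is valid. Each of the at most $k$ terms of $X^-$ is at most $M/\alpha$, so $X^-\le M/\beta$. This gives the first part of~\eqref{eq:eta}, and the other two follow from $X=kM\xi$.

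Since $\vy+\vg>\zero$, we have $\theta>0$. After Step~2, $\vg\ge-\vy$ and $\vg(i)=-\vy(i)$, while $\vg$ is unchanged on $F\setminus\{j\}$. So $\vg$ is nonpositive on $F'$, and the later steps preserve this. The difference $\vg-\vgh$ does not change in Step~2.

Suppose that the iteration reweights. By~\eqref{eq:eta}, $\eta X^+=\eta X^-+\eta X\le\alpha\xi$. Hence each $\vs(l)$ grows by a factor of at most $1+\eta X^+\le\mu$, and the new $\vy$ is at least the old one divided by $\mu$. Since $\vg$ and $\vgh$ are divided by $\mu$, the inequalities $\vg\ge-\vy$ and $|\vg-\vgh|\le\beta\vy$ remain true.

Finally, Step~4 gives $\vg\ge-(1-\beta)\vy$ and $|\vg-\vgh|\le(1-\beta)\beta\vy+\beta^3\vy\le\beta\vy$.
\end{proof}

\paragraph{Part II: Measuring progress}
The argument is a trade-off between three quantities. A large pivot element increases a weighted determinant. A small pivot element allows a long move in Step~2, and this increases $G$ by a noticeable fraction unless $M$ is small compared to $G$. The next lemma shows that, in this last case, $X$ is large. Step~3 then increases the product of the weights.

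\begin{lem}\label{lem:G}
At the start of every iteration, $G\le5kM\xi$.
\end{lem}

\begin{proof}
Since $\zero\le\vy+\vg\le\vw$, the choice of $j$ gives $-\vp^\T(\vy+\vg)\le kM$. That is, $-\vp^\T\vg\le X+kM$. By~\eqref{eq:inv},
\[
\vp^\T(\vg-\vgh)\le\beta(X^++X^-)=\beta X+2\beta X^-\le\beta X+2M.
\]
Adding the two bounds and using~\eqref{eq:G}, we get $G\le(1+\beta)X+3kM\le5kM\xi$.
\end{proof}

From the second iteration on, $G$ is positive, and we define the potential
\[
\Phi=\frac1\beta\log G\;+\;\log\frac{\delta_U}{\prod_{l\in F_U}\vw(l)}\;+\;\frac{20}{\alpha\beta}\sum_{l\in T}\log\vs(l).
\]
Here $U$ is the current position of the starting type, which is updated in Step~2. The following is the key lemma.

\begin{lem}\label{lem:potential}
Every completed iteration other than the first increases $\Phi$ by at least $1/2$.
\end{lem}

\begin{proof}
\emph{Steps 1 and 2.} By Lemma~\ref{lem:positions}(b), $\delta_U$ is multiplied by $|\vp(j)||\vq(i)|$. In the product over the frame, the old value of $\vw(j)$ is replaced by the new value of $\vw(i)$, which is $\alpha\vy(i)$. The other factors do not change. So the second term of $\Phi$ changes by $\log\tau$, where
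\[
\tau=\frac{M|\vq(i)|}{\alpha\vy(i)}.
\]
By~\eqref{eq:inv}, $\theta\ge\beta\vy(i)/|\vq(i)|$, and hence $\tau\theta\ge M/k$. By Bernoulli's inequality and Lemma~\ref{lem:G}, the change in $\Phi$ is
\begin{equation}\label{eq:gain12}
\log\Big(\tau\Big(1+\frac\theta G\Big)^{1/\beta}\Big)\ \ge\ \log\frac{\tau\theta}{\beta G}\ \ge\ \log\frac1{5\beta k^2\xi}\ =\ \log20-\log\xi .
\end{equation}

For the remaining steps, put $\bm h(l)=-\vg(l)\vs(l)$ for $l\in F'$. By Lemma~\ref{lem:invariants}, $\bm h(l)$ stays in $[0,1]$. The second term of $\Phi$ equals
\begin{equation}\label{eq:split}
\log\delta_U+\sum_{l\in F'}\log\vs(l)-\sum_{l\in F'}\log\big(1+\alpha-\bm h(l)\big).
\end{equation}
Each argument in the last sum is at least $\alpha$. Consequently:
\begin{equation}\label{eq:aging}
\text{if no $\bm h(l)$ drops by more than $\varepsilon\ge0$, the last sum grows by at most $k\varepsilon/\alpha=\varepsilon/\beta$.}
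\end{equation}

\emph{Step 3.} We claim that this step increases $\Phi$ by at least $\log\xi$. If the iteration does not reweight, then $\xi=1$ and there is nothing to prove. Otherwise, let $\vs'$ be the new value of $\vs$. The two vectors agree outside $F$. On $F$, the number being rounded is at least $1$, so
\begin{equation}\label{eq:ratio}
\frac{\vs'(l)}{\vs(l)}\ge(1-\beta^3)\big(1+\eta\vp(l)\vy(l)\big)\ge(1-\beta^3)\Big(1-\frac\alpha2\Big)\ge\frac1{1+\alpha}\ge\frac1\mu .
\end{equation}
Let $S=\sum_{l\in T}\log(\vs'(l)/\vs(l))$. We multiply the first inequality of~\eqref{eq:ratio} over $l\in F$, grouping the factors by the sign of $\vp(l)$, to obtain
\[
e^S\ge(1-k\beta^3)(1+\eta X^+)(1-\eta X^-).
\]
We have $k\beta^3=\alpha\beta^2\le\alpha^2/100$. By~\eqref{eq:eta} and $\xi\ge1$,
\[
(1+\eta X^+)(1-\eta X^-)=1-(\eta X^-)^2+\eta X(1-\eta X^-)\ge1-\frac{\alpha^2}4+0.49\,\alpha^2\xi\ge1+0.24\,\alpha^2\xi .
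\]
It follows that $e^S\ge1+\alpha^2\xi/5\ge(1+\alpha\xi)^{\alpha/5}$, that is, $S\ge\frac\alpha5\log\mu$. So the third term of $\Phi$ gains at least $\frac4\beta\log\mu$.

The first term of $\Phi$ loses $\frac1\beta\log\mu$. In~\eqref{eq:split}, the first sum changes by $S-\log(\vs'(j)/\vs(j))$, which is nonnegative because $\vs'(j)\le\vs(j)$. By~\eqref{eq:ratio}, each $\bm h(l)$ is multiplied by at least $\mu^{-2}$, so it drops by at most $1-\mu^{-2}\le2\log\mu$. By~\eqref{eq:aging}, the second term of $\Phi$ therefore loses at most $\frac2\beta\log\mu$. The net gain is at least
\[
\frac1\beta\log\mu\ \ge\ \frac1\alpha\log(1+\alpha\xi)\ \ge\ \log(1+\xi),
\]
which proves the claim.

\emph{Step 4.} The first term of $\Phi$ loses $-\frac1\beta\log(1-\beta)\le\frac1{1-\beta}\le1.02$. Each $\bm h(l)$ drops by at most $\beta+\beta^3$, so by~\eqref{eq:aging} the second term loses at most $1+\beta^2\le1.01$. The third term does not change.

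Together with~\eqref{eq:gain12}, these bounds give a total gain of at least $\log20-2.03>1/2$.
\end{proof}

It remains to bound $\Phi$ from above, and for this the weights must not grow too fast. Only here do we use that a way out exists. The vector $\vu$ below plays the role of the guide, but it appears in the analysis alone.

\begin{lem}\label{lem:weights}
Let $\vu\ge\zero$ satisfy $\vp_U^\T\vu=-1$ for every position $U$ of the starting type. At the start of iteration $t$,
\[
\vu^\T\vs\le(1+\alpha t)\|\vu\|_1\qquad\text{and}\qquad\|\vs\|_\infty\le(1+\alpha t)(1+\Delta\|\vu\|_1).
\]
\end{lem}

\begin{proof}
In a reweighting, $\vs(l)+\eta\vp(l)\ge(1-\alpha/2)\vs(l)\ge1-\alpha$ by~\eqref{eq:eta}. So the new vector is at most $\vs+\eta\vp+\alpha\one$. If $\eta_a$ and $\vp_a$ denote the data of the reweightings so far, this gives
\[
\vs\le(1+\alpha t)\one+\sum_a\eta_a\vp_a .
\]
Taking the inner product with $\vu$ yields $0\le\vu^\T\vs\le(1+\alpha t)\|\vu\|_1-\sum_a\eta_a$. This proves the first claim and shows that $\sum_a\eta_a\le(1+\alpha t)\|\vu\|_1$. The second claim follows, since $\|\vp_a\|_\infty\le\Delta$.
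\end{proof}

\begin{prop}\label{prop:run}
Consider a run from a position whose frame has size $k$. If a terminal position of the other type exists, then the run stops within $O(k^3mL)$ iterations.
\end{prop}

\begin{proof}
Let $\vu$ be the vector of that terminal position. By Lemma~\ref{lem:positions}, it satisfies the hypothesis of Lemma~\ref{lem:weights}, and $\|\vu\|_1\le m\Delta$. Suppose that the run begins an iteration $t\ge2$, and let $\Phi_t$ be the potential at that moment.

In the first iteration we have $\theta\ge1/\Delta$, $M\ge1/\Delta$ and $X\le k\Delta$, so $\mu\le2\Delta^2$ if it reweights. Hence $G\ge1/(4\Delta^3)$ at the start of the second iteration. Since $\delta_U\ge1$, $\vs\ge\one$, and $\vw(l)\le2$ on the frame, we get $\Phi_2\ge-O(k^2L)$.

At the start of iteration $t$, \eqref{eq:inv} gives $|\vgh(l)|\le2$ on the frame, so $G\le2k\Delta$ by~\eqref{eq:G}. Furthermore $\delta_U\le\Delta$ and $\vw(l)\ge\alpha/\vs(l)$, and Lemma~\ref{lem:weights} gives $\|\vs\|_\infty\le2tm\Delta^2$. As $1/(\alpha\beta)=O(k^3)$ and $k\le|T|\le m$, we get $\Phi_t\le O(k^3m(L+\log t))$.

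By Lemma~\ref{lem:potential}, $(t-2)/2\le\Phi_t-\Phi_2=O(k^3m(L+\log t))$. Since $\log(k^3m)=O(L)$, this implies $t=O(k^3mL)$.
\end{proof}

We can now assemble the proof of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rule selects only negative entries, so all its pivots are Simplex pivots. Row positions have frames of size $r$, and column positions have frames of size at most $m$. By Lemma~\ref{lem:positions}(d) and Proposition~\ref{prop:run}, there are positive integers $N_1=O(r^3mL)$ and $N_2=O(m^4L)$, with $N_1\le N_2$, for which the following holds. At a non-optimal vertex, a run from a row position stops within $N_1$ iterations. At an optimal vertex, a run from a column position stops within $N_2$ iterations.

A pass through (A)--(C) that starts with budget $N$ makes at most $3N+1$ pivots, and doubles the budget. So the number of pivots at a vertex is at most a constant times the last budget used there. At a non-optimal vertex, the budget is doubled only if it is less than $N_1$. It therefore stays below $2N_1$ until an optimal vertex is reached, which proves (i). At an optimal vertex, the method stops at the latest during the first run in (B) whose budget is at least $N_2$. That budget is at most $4N_2$, which proves (ii).

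Each step of a run takes $O(m)$ operations, and it remains to bound the sizes of the numbers. In every run, $M\ge\alpha/(\Delta\|\vs\|_\infty)$ and $\theta\le\Delta(1+\|\vg\|_\infty)$. Hence one iteration multiplies $\|\vs\|_\infty$ and $1+\|\vg\|_\infty$ by at most $1+\Delta^2$. At the end of the iteration, all numbers $\vs(l)$ and $\vg(l)\vs(l)$ are multiples of $\beta^3$. So they have $O(tL)$ bits after $t$ iterations, and $t\le4N_2$.
\end{proof}

The first consequence is the one anticipated by Megiddo~\cite{Meg86}.

\begin{cor}\label{cor:lp}
Let $D\in\Z^{m\times n}$ have rank $n$, and let $\vc\in\Z^n$. Started from any $n$ linearly independent rows, the Simplex method with the Drift pivot rule solves $\max\{\vc^\T\vx:D\vx\le\zero\}$ in $O(m^4L)$ pivots and in polynomial time. It returns either a vector $\vp\ge\zero$ with $D^\T\vp=\vc$, or a Farkas certificate that none exists.
\end{cor}

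\begin{proof}
The origin is the only vertex. By Theorem~\ref{thm:main}, the method ends with an optimal basis $B$ or with an improving ray $\vz$. In the first case, $\vp_B\ge\zero$ and $D^\T\vp_B=\vc$ by~\eqref{eq:cost}. In the second case, $D\vz\le\zero$ and $\vc^\T\vz>0$.
\end{proof}

By duality, every LP reduces to a single system of the form $D^\T\vp=\vc$, $\vp\ge\zero$.

The dependence of our bounds on $\vc$ can be removed by rounding the objective once. Given $\vc\in\Z^n$ and an integer $R\ge2$, the algorithm of Frank and Tardos~\cite{FT87} computes in polynomial time a vector $\tilde\vc\in\Z^n$ with $\|\tilde\vc\|_\infty\le2^{4n^3}R^{n(n+2)}$, such that $\tilde\vc^\T\vz$ and $\vc^\T\vz$ have the same sign for all $\vz\in\Z^n$ with $\|\vz\|_1<R$.

\begin{cor}\label{cor:FT}
Let $\Delta_0$ be an integer that bounds the absolute values of the subdeterminants of $(A;D)$, and let $\tilde\vc$ be as above for $R=n\Delta_0+1$. The objectives $\vc$ and $\tilde\vc$ have the same Simplex pivots and the same optimal bases. If the Drift pivot rule is applied with $\tilde\vc$, then the number of pivots at each vertex is polynomial in $m$, $n$ and $\log\Delta_0$.
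\end{cor}

\begin{proof}
By Cramer's rule, $\delta_B\vz^{B,j}$ is an integer vector of $1$-norm at most $n\Delta_0$. So all reduced costs keep their signs. The subdeterminants of $(A;D;\tilde\vc^\T)$ are at most $n\Delta_0\max\{1,\|\tilde\vc\|_\infty\}$ in absolute value, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Shadow edges and 0/1-LPs without a guide}\label{sec:01}

Theorem~\ref{thm:main} does not say along which edge the method leaves a vertex. As stressed in~\cite{BKS26}, some control over this edge is needed in order to bound the total number of pivots. We give two ways of obtaining it.

The first requires no change to the rule. Let $P$ be a polytope with at least two vertices, and consider only the inequalities that are tight at some vertex. Let $\gamma_{\min}$ and $\gamma_{\max}$ be the smallest and the largest positive slack of such an inequality at a vertex. We call $\rho=\gamma_{\max}/\gamma_{\min}$ the \emph{slack ratio}. Kitahara and Mizuno~\cite{KM13} bounded the number of non-degenerate pivots of Dantzig's rule in terms of such a ratio. In~\cite{KS26}, the degenerate pivots are bounded as well, for a rule that is given an optimal solution. We follow the same line of argument, with Lemma~\ref{lem:weights} taking the place of the guide.

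\begin{thm}\label{thm:total}
Consider an LP of the form~\eqref{lp} over a polytope with slack ratio $\rho$. From any basis, the Drift pivot rule reaches an optimal basis after a total number of Simplex pivots that is polynomial in $m$, $\rho$ and $\log\Delta$.
\end{thm}

\begin{proof}
Let $\vx^*$ be an optimal vertex, and let $N_1$ and $N_2$ be as in the proof of Theorem~\ref{thm:main}. Consider a non-optimal vertex $\vx'$ visited by the method, with gap $\Gamma=\vc^\T(\vx^*-\vx')$. Suppose that the method leaves it along $\vz^{B,j}$, and write $\vp=\vp_B$. The length of this step is the slack of inequality $j$ at the next vertex. Hence the objective increases by at least $|\vp(j)|\gamma_{\min}$.

Put $\vu=-D_T(\vx^*-\vx')/\Gamma$. Its entries are slacks of $\vx^*$ divided by $\Gamma$, so $\vu\ge\zero$ and $\|\vu\|_1\le m\gamma_{\max}/\Gamma$. By~\eqref{eq:cost}, $\vp_U^\T\vu=-1$ for every row position $U$. These facts and Lemma~\ref{lem:positions}(a) give
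\begin{equation}\label{eq:gap}
\gamma_{\min}/\Delta\ \le\ \Gamma\ \le\ m\Delta\gamma_{\max}.
\end{equation}

Suppose first that $j$ was selected during a run in part (A) of the rule. This happened in an iteration $t\le N_1$. In that iteration, $-\vp(l)\le M\vs(l)/\alpha$ for all $l\in T$, and $1/\alpha=100r$. By Lemma~\ref{lem:weights},
\[
1=-\vp^\T\vu\le\frac M\alpha\,\vu^\T\vs\le M(100r+N_1)\frac{m\gamma_{\max}}\Gamma .
\]
Since $\vw(j)\le2$, we have $|\vp(j)|\ge M/2$. So the objective increases by at least
\[
\frac{\Gamma}{2(100r+N_1)m\rho}.
\]
In view of~\eqref{eq:gap}, there are $O((r+N_1)m\rho\log(2m\Delta\rho))$ non-degenerate pivots of this kind.

If $j$ was not selected in part (A), then the budget was doubled at $\vx'$. The budget is never reset and stays below $2N_1$ at non-optimal vertices, so this case occurs at most $\log_2(2N_1)$ times. Finally, the method makes $O(N_2)$ pivots at each vertex.
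\end{proof}

If the vertices of $P$ lie in $\{0,1,\dots,K\}^n$ and the entries of $D$ are at most $W$ in absolute value, then $\rho\le nKW$. Thus Theorem~\ref{thm:total} gives a polynomial bound for all 0/1-LPs with polynomially bounded constraint coefficients. With the objective of Corollary~\ref{cor:FT}, the number of pivots on these LPs is polynomial in $m$ and $n$ alone.

The second way gives exact control over the edge. Let $\vv\in\Z^n$, and let $\vx'$ be a non-optimal vertex. Following the characterization in~\cite{BDLKS25,BKS26}, we say that $\vx'$ is \emph{on the $(\vv,\vc)$-shadow} if every $\vz\in\mc(\vx')$ with $\vc^\T\vz>0$ satisfies $\vv^\T\vz>0$. A \emph{shadow edge} at $\vx'$ is an edge-direction that maximizes the \emph{slope} $\vc^\T\vz/\vv^\T\vz$ among those with $\vc^\T\vz>0$.

The example in~\cite[Section~4.1]{BKS26} shows that a shadow edge may be unreachable from a given basis by Simplex pivots for $\vc$. A statement about all bases must therefore allow other pivots. We allow Simplex pivots for the parametric objectives $\vc-\lambda\vv$.

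\begin{thm}\label{thm:shadow}
Let $\vx'$ be a non-optimal vertex on the $(\vv,\vc)$-shadow, and let $H$ be an integer that bounds the absolute values of the subdeterminants of $(A;D;\vc^\T;\vv^\T)$. From any basis at $\vx'$, a sequence of $O(\log(2H))$ applications of the Drift pivot rule reaches a basis at which a shadow edge is a pivot-direction. It makes $O(m^4\log^2(2mH))$ pivots in total, each of which is a degenerate Simplex pivot for some objective $\vc-\lambda\vv$ with $\lambda\ge0$.
\end{thm}

\begin{proof}
Let $\vz^*$ be a shadow edge and $\lambda^*$ its slope. To \emph{probe} a value $\lambda\ge0$, we apply the Drift pivot rule with objective $\vc-\lambda\vv$, starting from the current basis with budget $1$. We stop at the first terminal position, without leaving $\vx'$. We claim that $\lambda<\lambda^*$ if and only if the probe ends with an edge-direction $\vz$ such that $\vv^\T\vz>0$.

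Such a $\vz$ satisfies $\vc^\T\vz>\lambda\vv^\T\vz\ge0$. So its slope lies in $(\lambda,\lambda^*]$, and $\lambda<\lambda^*$. Conversely, let $\lambda<\lambda^*$. Then $\vz^*$ is improving for $\vc-\lambda\vv$, so the probe ends with an edge-direction $\vz$ that is improving for this objective as well. If $\vv^\T\vz\le0$, choose $\varepsilon\ge0$ with $\vv^\T(\vz+\varepsilon\vz^*)=0$. Then $\vz+\varepsilon\vz^*\in\mc(\vx')$ and $\vc^\T(\vz+\varepsilon\vz^*)>0$, which is impossible because $\vx'$ is on the shadow. This proves the claim.

Every edge-direction is a positive multiple of a pivot-direction. By the determinant formula in the proof of Lemma~\ref{lem:positions}, the slope of an edge-direction with $\vc^\T\vz>0$ is thus a ratio of two integers in $[1,H]$. Hence $\lambda^*\in(0,H]$, and distinct slopes differ by at least $H^{-2}$. A bisection with $a=\lceil3\log_2H\rceil$ probes finds $\lambda_0\ge0$ with $\lambda_0<\lambda^*\le\lambda_0+H^{-2}$. A last probe at $\lambda_0$ ends with an edge-direction whose slope lies in $(\lambda_0,\lambda^*]$, and hence equals $\lambda^*$.

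For each value probed, we use the integer objective $2^a(\vc-\lambda\vv)$. The corresponding subdeterminants are at most $2^a(H+H^2)\le4H^5$ in absolute value. By Theorem~\ref{thm:main}, each probe makes $O(m^4\log(2mH))$ pivots.
\end{proof}

For 0/1-LPs, this lets us follow the steepest-edge path of~\cite{DKL22,BDLKS25,BKS26} with no auxiliary LP and with no visits to the coordinate basis.

\begin{cor}\label{cor:01}
Consider an LP of the form~\eqref{lp} over a 0/1 polytope, and let $H\ge n\Delta$ be an integer. From any basis, repeated probes reach an optimal basis in $O(nm^4\log^3(2mH))$ pivots. Every non-degenerate pivot follows an improving edge-direction that maximizes $\vc^\T\vz/\|\vz\|_1$.
\end{cor}

\begin{proof}
At a vertex $\vx'$, put $\vv=\one-2\vx'$. Then $\vv^\T\vz=\|\vz\|_1$ on $\mc(\vx')$, and $H$ bounds the subdeterminants as required in Theorem~\ref{thm:shadow}. A probe at $\lambda=0$ either ends with an optimal basis or shows that $\vx'$ is not optimal. In the latter case $\vx'$ is on the $(\vv,\vc)$-shadow, and we use Theorem~\ref{thm:shadow} to pivot along a shadow edge, say of slope $\lambda^*$.

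The inequality $\vc^\T\vz\le\lambda^*\vv^\T\vz$ holds for all edge-directions, and hence on all of $\mc(\vx')$. So the gap at $\vx'$ is at most $n\lambda^*$. The pivot changes some coordinate by $1$, so it gains at least $\lambda^*$. The gap is an integer that is initially at most $\|\vc\|_1\le H$. Therefore there are $O(n\log(2H))$ non-degenerate pivots.
\end{proof}

We end with the limits of these results. Theorem~\ref{thm:main} says nothing about the number of non-degenerate pivots on a general polyhedron. Its bound is much larger than the linear bounds available with a guide, and we make no claim about practical performance. The bound also depends on $\log\Delta$, and we do not know whether a similarly simple rule has a bound that is polynomial in $m$ alone. Finally, for 0/1-LPs with a superpolynomial slack ratio, Corollary~\ref{cor:01} uses degenerate pivots that need not be improving for $\vc$. Short sequences of Simplex pivots for $\vc$ exist on these LPs~\cite{San26}, and finding them without a guide remains open.

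\bigskip
\noindent\textbf{AI Use Declaration:} This paper, including its proofs, was produced by an AI system.

\begin{thebibliography}{99}

\bibitem{AOSS02} R.~K. Ahuja, J.~B. Orlin, P.~Sharma, P.~T. Sokkalingam, A network simplex algorithm with $O(n)$ consecutive degenerate pivots, Operations Research Letters 30 (2002).

\bibitem{BDLKS25} A.~E. Black, J.~A. De~Loera, S.~Kafer, L.~Sanit\`a, On the Simplex method for 0/1-polytopes, Mathematics of Operations Research 50 (2025).

\bibitem{BKS26} A.~E. Black, S.~Kafer, L.~Sanit\`a, Escaping degeneracy by following shadow edges, arXiv:2610.12130 (2026).

\bibitem{Bla77a} R.~G. Bland, New finite pivoting rules for the simplex method, Mathematics of Operations Research 2 (1977).

\bibitem{Bla77b} R.~G. Bland, A combinatorial abstraction of linear programming, Journal of Combinatorial Theory, Series B 23 (1977).

\bibitem{Cha52} A.~Charnes, Optimality and degeneracy in linear programming, Econometrica 20 (1952).

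\bibitem{Chu15} S.~Chubanov, A polynomial projection algorithm for linear feasibility problems, Mathematical Programming 153 (2015).

\bibitem{Cun79} W.~H. Cunningham, Theoretical properties of the network simplex method, Mathematics of Operations Research 4 (1979).

\bibitem{DVZ20} D.~Dadush, L.~A. V\'egh, G.~Zambelli, Rescaling algorithms for conic feasibility, Mathematics of Operations Research 45 (2020).

\bibitem{Dan51} G.~B. Dantzig, Maximization of a linear function of variables subject to linear inequalities, in: Activity Analysis of Production and Allocation, Wiley, 1951.

\bibitem{DKL22} J.~A. De~Loera, S.~Kafer, L.~Sanit\`a, Pivot rules for circuit-augmentation algorithms in linear optimization, SIAM Journal on Optimization 32 (2022).

\bibitem{FT87} A.~Frank, \'E.~Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987).

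\bibitem{GMSW89} P.~E. Gill, W.~Murray, M.~A. Saunders, M.~H. Wright, A practical anti-cycling procedure for linearly constrained optimization, Mathematical Programming 45 (1989).

\bibitem{GHK90} D.~Goldfarb, J.~Hao, S.-R. Kai, Anti-stalling pivot rules for the network simplex algorithm, Networks 20 (1990).

\bibitem{HM04} J.~A.~J. Hall, K.~I.~M. McKinnon, The simplest examples where the simplex method cycles and conditions where EXPAND fails to prevent cycling, Mathematical Programming 100 (2004).

\bibitem{Har73} P.~M.~J. Harris, Pivot selection methods of the Devex LP code, Mathematical Programming 5 (1973).

\bibitem{Kal92} G.~Kalai, A subexponential randomized simplex algorithm, in: Proceedings of STOC, 1992.

\bibitem{Kar84} N.~Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4 (1984).

\bibitem{KS06} J.~A. Kelner, D.~A. Spielman, A randomized polynomial-time simplex algorithm for linear programming, in: Proceedings of STOC, 2006.

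\bibitem{Kha79} L.~G. Khachiyan, A polynomial algorithm in linear programming, Doklady Akademii Nauk SSSR 244 (1979).

\bibitem{KM13} T.~Kitahara, S.~Mizuno, A bound for the number of different basic solutions generated by the simplex method, Mathematical Programming 137 (2013).

\bibitem{Knu85} D.~E. Knuth, Semi-optimal bases for linear dependencies, Linear and Multilinear Algebra 17 (1985).

\bibitem{KS26} K.~Kukharenko, L.~Sanit\`a, On the number of degenerate simplex pivots, Mathematical Programming 216 (2026). Preliminary version in IPCO 2024.

\bibitem{LTF26} Y.~Li, J.~Tang, C.~Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).

\bibitem{MSW96} J.~Matou\v{s}ek, M.~Sharir, E.~Welzl, A subexponential bound for linear programming, Algorithmica 16 (1996).

\bibitem{Meg86} N.~Megiddo, A note on degeneracy in linear programming, Mathematical Programming 35 (1986).

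\bibitem{San26} L.~Sanit\`a, Polynomial sequences of Simplex pivots on 0/1-polytopes, arXiv:2611.26830 (2026).

\bibitem{Wol63} P.~Wolfe, A technique for resolving degeneracy in linear programming, Journal of the Society for Industrial and Applied Mathematics 11 (1963).

\end{thebibliography}

\end{document}
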